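# A trichotomy for transfer in stochastic object-oriented reinforcement learning with first-order dynamics

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Transfer learning; Object-oriented representations; Efficient learning

## Abstract

Object-oriented representations let a Reinforcement Learning (RL) agent reuse one dynamics model across tasks of different sizes. When the dynamics are stochastic, the model can only be estimated, and a large task can magnify a small error. In this paper we determine what this costs.

We consider fixed-horizon domains whose preconditions and rewards are given by known first-order formulas. Objects respond independently, with unknown probabilities that are either zero or bounded below, and are related by a graph that is fixed within each task. The agent faces an adaptively chosen sequence of tasks with at most $n$ objects, and we count the episodes in which its deterministic policy is not near-optimal.

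For every class of graphs closed under deleting vertices, the best high-probability bound on this count, in the hardest domains, has one of three growth rates: bounded, $\Theta(\log^* n)$, or $\Theta(\log\log n\cdot\log\log\log n)$. We characterize the classes that have each rate, and show that one optimistic algorithm attains all three. We also show that a fixed amount of experience gives zero-shot transfer to all task sizes, in all such domains, exactly in the first case. The results concern experience, not computation.

## 1. Introduction

An RL agent that has solved some tasks of a domain should need little further experience to solve the rest [1,2]. Object-oriented representations are one of the few settings in which this can be proved. They describe dynamics by rules that apply to every object of a class, so a rule learned in one task holds in all others [3,4].

Marom and Rosman [5] develop this idea with Deictic Object-Oriented Markov Decision Processes (Deictic OO-MDPs). Their learning bound does not depend on the number of objects, and a fully learned model transfers zero-shot to tasks of any size. Their guarantee requires deterministic transitions, and they leave stochastic transitions open. They also note that the more expressive first-order MDPs [6] come without such guarantees.

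Stochastic rules change the nature of the question. A deterministic rule is eventually known, whereas a probability is only ever known approximately. An approximation that is adequate for ten objects may be useless for a million. *How many times can larger tasks force an agent to go back to learning?*

We answer this question for first-order preconditions. The answer depends on the class of graphs by which the objects may be related. It is shown in Table 1, whose terms are defined in section 2.4. Here $\log^* n$ is the number of times the logarithm must be applied to $n$ to obtain a value of at most 1.

**Table 1.** Optimal number of episodes that are not near-optimal, for the hardest domains on a hereditary class of graphs. The assumptions are listed in Appendix A.

| Class of graphs | Example | Growth in $n$ |
|---|---|---|
| Near-covered | Grid with boundedly many objects per cell | Bounded |
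| Monadically dependent, not near-covered | Grid with piles of objects; trees; planar maps | $\Theta(\log^* n)$ |
| Every other class | Grid with row and column relations; all graphs | $\Theta(\log\log n\cdot\log\log\log n)$ |

The contributions are the following: 1) a bound on how estimation errors affect optimal values in first-order domains, which needs no locality and allows actions to take objects as arguments; 2) the three upper bounds, the last of which is polynomial in the horizon and in the description of the domain; 3) matching lower bounds for every class in the last two rows; 4) a characterization of the classes on which finite experience transfers zero-shot to all sizes.

Section 2 gives background and related work. Section 3 introduces the formalism, section 4 the algorithm and section 5 the theorems. Section 6 applies them to gridworlds, section 7 lists open questions and section 8 concludes. Proofs are in the appendices.

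## 2. Background

### 2.1. Markov decision processes

We use episodic MDPs with horizon $H$ and rewards in $[0,1]$. For transition dynamics $P$, write $PV(s,a)$ for the expectation of $V$ at the next state. The optimal values satisfy $V_{H+1}=0$ and
$$V_h(s)=\max_a\{r(s,a)+PV_{h+1}(s,a)\}.$$
A policy is $\epsilon$-optimal if its expected return from the start state $s_1$ is at least $V_1(s_1)-\epsilon$. We write $\log$ for the base-two logarithm.

### 2.2. Efficient learning

Algorithms such as $R_{max}$ [7] and its KWIK (knows what it knows) generalization [8] bound how often an agent behaves suboptimally. We use the episodic form of this criterion [9]. Our algorithm follows the standard principle of optimism over a confidence set [10].

Bounds for factored MDPs are polynomial in the number of state variables, and hence in $n$ [11,12]. Likelihood-based methods can exploit shared parameters [13], but they pay for covering the class of next-state distributions. Predicting the joint outcome of $n$ objects requires precision of order $n^{-1/2}$, so the logarithm of this covering number grows like $\log n$. We obtain smaller bounds by predicting optimal values instead.

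### 2.3. Object-oriented MDPs and task size

An OO-MDP describes a whole domain by a *schema*, from which tasks are obtained by choosing objects. Efficient learning is known for deterministic propositional and deictic schemas [3,5], and for some families of stochastic propositional schemas [4,14].

Generalization across sizes has also been studied for relational value functions [15], for state abstractions [16] and in statistical relational learning [17,18]. To our knowledge, the optimal dependence of a mistake bound on the number of objects has not been determined for stochastic first-order dynamics.

Our analysis borrows from circuit complexity. Small constant-depth circuits have low sensitivity [19–21], and are therefore poor at distinguishing nearby coin biases [22]. One of our lower bounds uses the tribes function of Ben-Or and Linial [23].

### 2.4. Classes of graphs

A class $\mathcal G$ of finite graphs is *hereditary* if it is closed under isomorphism and deletion of vertices. A coloured graph gives each vertex a colour from a fixed finite palette. First-order formulas may use equality, adjacency and colours.

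**Definition 1** ([24]). $\mathcal G$ is *near-covered* if there is a $\Delta$ with the following property. Every graph in $\mathcal G$ has a set of at most $\Delta$ vertices such that the neighbourhood of each vertex differs from that of some member of the set in at most $\Delta$ vertices.

**Definition 2** ([25]). $\mathcal G$ is *monadically dependent* if, for every palette and formula $\chi(\bar x;\bar y)$, the family of sets $\{\bar b:\chi(\bar a;\bar b)\}$, indexed by $\bar a$, has bounded VC dimension over all colourings of graphs in $\mathcal G$.

Classes of bounded degree are near-covered. Near-covered classes and classes of planar graphs are monadically dependent [24,26]. We use four published results.

**Fact 1** ([24]). If $\mathcal G$ is near-covered, there are a formula $\psi(x,y)$ and a degree bound such that every $G\in\mathcal G$ has its edges defined by $\psi$ in some coloured graph on the same vertices that obeys the degree bound.

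**Fact 2** (Hanf locality [27]). For every sentence and degree bound there are $R$ and $m$ such that, on coloured graphs obeying the bound, the truth of the sentence is determined by the number of vertices with each isomorphism type of radius-$R$ neighbourhood, counted up to $m$.

**Fact 3** ([28]). If $\mathcal G$ is hereditary and not monadically dependent, it efficiently interprets all graphs. In particular, there is a formula $\psi(x,y)$ such that every graph $F$ is defined by $\psi$ on a subset of the vertices of some $G\in\mathcal G$ whose size is polynomial in that of $F$.

**Fact 4** (Switching lemma [19,29]). Take a DNF or CNF of width $w$. Independently leave each variable free with probability $\lambda$, and otherwise fix it uniformly at random. The result has decision-tree depth at least $m$ with probability at most $(5\lambda w)^m$.

## 3. Transferable stochastic dynamics with first-order OO-MDPs

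### 3.1. Formalism

A *task* consists of a graph $G$ on a nonempty set $O$ of objects and a start state. A state assigns to each object a *value* from a finite set $Q$, which records its class and attributes. Formulas treat values as colours. The graph does not change during a task.

An action consists of a name $a$ from a finite set $\mathcal A$ and a tuple $\bar o\in O^k$ of arguments, where $k\ge0$ is fixed.

**Definition 3.** A *schema* specifies $Q$, $\mathcal A$, $k$, $H$ and the following.

- *Preconditions.* For each name $a$ and each of $L$ *rules* $\ell$ there is a first-order formula $\varphi_{a,\ell}(x,\bar y)$. For every state, action $(a,\bar o)$ and object $o$, exactly one $\ell$ satisfies $\varphi_{a,\ell}(o,\bar o)$. That rule *governs* $o$.
- *Rewards.* The reward is a function of the name $a$ and the truth values of finitely many first-order formulas $\psi(\bar o)$ in the current state.

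We let $D\ge2$ bound $|Q|$, $|\mathcal A|$, $k$, $L$ and the total length of the formulas.

The *parameter* $\theta=(\theta_1,\dots,\theta_L)$ gives each rule a distribution on $Q$. At each step, every object independently draws its next value from the distribution of the rule that governs it. We write $P_\theta$ and $V^\theta_h$ for the resulting dynamics and optimal values. When no confusion can arise, $a$ denotes a whole action.

Rules correspond to the leaves of the trees in [5], and $x$ to the deictic object. Here preconditions may have any nesting of quantifiers.

### 3.2. Why finite experience can fail

Consider a Taxi task with $2^w$ stops and $w$ passengers at each stop. When the taxi sends out a call, each passenger becomes ready with probability $b$. The call pays off if every passenger at some stop is ready, which has probability
$$1-(1-b^w)^{2^w}.$$
This moves from near 0 to near 1 as $b$ crosses a window of width $O(1/w)$ around $1/2$. No fixed accuracy in $b$ suffices to decide whether to call in all such tasks.

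However, one call reveals $w2^w$ outcomes. The next task of this kind that can mislead the agent must be exponentially larger. This is the source of the rate $\log^* n$.

### 3.3. Learning

The agent knows the schema and a number $p>0$ such that every positive entry of $\theta$ is at least $p$. It does not know $\theta$ or which of its entries are zero.

Before each episode, an adversary who knows $\theta$ and the past presents a task with $G\in\mathcal G$ and at most $n$ objects. The agent selects a deterministic policy, possibly at random, and observes the resulting episode. The episode is a *mistake* if the selected policy is not $\epsilon$-optimal. There is no limit on the number of episodes.

Knowing the preconditions does not affect the growth in $n$, provided a bound on their quantifier depth is known. There are finitely many inequivalent formulas of that depth, and each combination of an action name and their truth values can be treated as a rule. This only enlarges $L$ and $D$.

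## 4. The *OptimisticTransfer* algorithm

For $j\ge0$ put
$$\iota_j=\ln\frac{4L|Q|(j+1)(j+2)}{\delta},\qquad \rho_j=\sqrt{\iota_j/2^{j+1}}.$$
A rule is in *stage* $j$ when the number of its recorded outcomes lies in $[2^j,2^{j+1})$.

**Algorithm 1:** *OptimisticTransfer*.

```
Input: schema, p, δ
1  start an empty list of outcomes for each rule
2  foreach task (G, s₁) do
3      Θ ← all parameters θ′ with positive entries at least p such that,
           for each rule ℓ in a stage j and each value q, θ′_ℓ(q) is within
           ρ_j of the frequency of q among the first 2^j outcomes of ℓ
4      θ′ ← a member of Θ with the largest optimal value at s₁
           (any parameter if Θ is empty)
5      run a policy that is optimal for θ′ at every state and step
6      append each observed next value to the list of its governing rule
7  end
```

Line 6 pools outcomes over objects, steps and tasks. Line 4 assumes an exact optimistic planner. The algorithm is not told $\mathcal G$, $n$ or $\epsilon$.

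## 5. Theory

The first two theorems together give Table 1.

**Theorem 1** (Upper bounds). *Fix a schema, a class $\mathcal G$ and $\epsilon,\delta,p\in(0,1)$, and let $n\ge16$. In the protocol of section 3.3, with probability at least $1-\delta$, the total number of mistakes of Algorithm 1 is at most:*

1. *$C$, if $\mathcal G$ is near-covered;*
2. *$C+(8LH^2/\epsilon)\log^* n$, if $\mathcal G$ is monadically dependent;*
3. *$\mathrm{poly}(D,H,1/\epsilon,1/p,\log(1/\delta))\cdot\log\log n\cdot\log\log\log n$, for every $\mathcal G$.*

*Here $C$ depends on the schema (including $H$), $\mathcal G$, $\epsilon$, $\delta$ and $p$, but not on $n$.*

**Theorem 2** (Lower bounds). *Let $\mathcal G$ be hereditary, and take $\epsilon=1/5$ and $p=1/3$. In each case below there is a schema with $H=2$, two actions and one unknown probability for which the following holds. If an agent makes at most $B$ mistakes with probability at least $3/4$ against every parameter and adversary, then:*

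1. *$B=\Omega(\log^* n)$, if $\mathcal G$ is not near-covered;*
2. *$B=\Omega(\log\log n\cdot\log\log\log n)$, if $\mathcal G$ is not monadically dependent.*

*The agent may know $\mathcal G$ and $n$.*

The next theorem concerns an agent that must succeed on its first attempt at a target task.

**Theorem 3** (Zero-shot transfer). *Fix $\epsilon,\delta,p\in(0,1)$, and suppose the agent is given $N$ independent outcomes of each rule.*

1. *For every schema, $N=(\log n)^{O(1)}$ suffices for planning in the empirical model to be $\epsilon$-optimal in all tasks with at most $n$ objects simultaneously, with probability at least $1-\delta$. The exponent depends on the schema. On a near-covered class, an $N$ independent of $n$ suffices for all sizes.*
2. *If $\mathcal G$ is hereditary and not near-covered, there is a schema for which every agent needs $N=\Omega(\log^2 n)$ to be $1/5$-optimal with probability $3/4$ in each task with at most $n$ objects. This holds with $p=1/3$.*

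The upper bounds rest on one lemma. Let $u_\ell(s,a)$ be the number of objects governed by rule $\ell$, and define
$$\mathrm{err}(\nu,\nu')=\min\Big\{1,\ \max_q\frac{|\nu'(q)-\nu(q)|}{\nu(q)}\Big\},$$
where $0/0=0$ and a positive number divided by zero is infinite.

**Lemma 1.** *For every schema and class $\mathcal G$ there are functions $\Lambda_n$ such that, in every task with $G\in\mathcal G$ and at most $n$ objects, and for all $\theta,\theta',h,s,a$,*
$$\big|(P_{\theta'}-P_\theta)V^{\theta'}_{h+1}(s,a)\big|\le\sum_{\ell=1}^L \mathrm{err}(\theta_\ell,\theta'_\ell)\,\Lambda_n\big(u_\ell(s,a)\big).\tag{1}$$
*They satisfy $\Lambda_n(0)=0$ and, for $n\ge2$ and $1\le u\le n$:*

- *(a) $\Lambda_n(u)\le2H\sqrt u$;*
- *(b) $\Lambda_n(u)\le(HD\log n)^{O(HD)}$;*
- *(c) $\Lambda_n(u)\le C\log^c(2u)$, if $\mathcal G$ is monadically dependent;*
- *(d) $\Lambda_n(u)\le C$, if $\mathcal G$ is near-covered.*

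*The constants $C,c\ge1$ depend only on the schema and $\mathcal G$.*

Part (c) is the central step. It involves only the number of objects that use the rule, however large the rest of the task is. After $N$ outcomes a rule has error about $N^{-1/2}$. By (c), this error can matter only at a step where the rule is applied $\exp(N^{\Omega(1)})$ times, and the agent then sees all of those outcomes.

Outside monadic dependence this fails. Many inert objects can form a lookup table that amplifies the error in a few random objects, while revealing little about it.

The restriction to first-order formulas also matters. If predicates may compare counts of objects, the worst-case rate rises to $\Theta(\log n\cdot\log\log n)$, even on graphs without edges (Appendix D.4).

## 6. Examples

A gridworld with moving objects fits the formalism as follows. Use one vertex per cell, joined to neighbouring cells, with the cell's coordinates modulo 3 stored in its value. Join every other object to its starting cell, and store its displacement in its value. For bounded speed and fixed $H$ there are finitely many displacements, so a predicate such as "some wall is one square east of $x$" is first-order. In each example we close the class under deleting vertices.

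**Bounded occupancy.** If boundedly many objects start in each cell, as in Sokoban, the graphs have bounded degree. The number of mistakes is bounded.

**Shared stops.** If any number of passengers may start in one cell, the graphs remain planar but are not near-covered. The rate is $\Theta(\log^* n)$. The same holds for trees, which model nested containers, and for planar road maps.

**Rows and columns.** To express "some wall is in the same row as $x$", add a vertex for each row and column, joined to the objects that start in it. The class then contains every bipartite graph with each edge subdivided once, so it is not monadically dependent. The rate is $\Theta(\log\log n\cdot\log\log\log n)$.

These rates describe the hardest schemas on each class. A particular schema may be easier.

## 7. Future research

We have not bounded the cost of planning. The constant $C$ in Theorem 1 is not explicit and may grow very quickly with the horizon, although the polynomial bound in part 3 always applies.

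Theorem 3 leaves open the exact exponent of $\log n$ for a given class and schema. Our proof of the triple-logarithmic factor in Theorem 2 uses an adaptive adversary and scores each selected policy separately. We do not know whether that factor remains if a randomized policy is scored by its average return. It would also be useful to extend the classification from graphs to relations of higher arity.

## 8. Conclusion

Stochastic first-order dynamics cannot always be learned once and for all, but under our assumptions the need to relearn them grows extremely slowly with task size. On every hereditary class of graphs, the worst-case growth is bounded, $\log^* n$, or $\log\log n\cdot\log\log\log n$. Two structural properties of the class decide which rate applies, and one algorithm attains that rate without knowing the class.

## Appendix A. Assumptions

**Assumption 1.** The schema is fixed and known, with finitely many values, first-order preconditions and rewards, and a finite horizon.

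**Assumption 2.** States are fully observed, and the graph is fixed within each task.

**Assumption 3.** Given the state and action, objects draw their next values independently. All tasks share one parameter.

**Assumption 4.** Every positive transition probability of a rule is at least a known $p>0$.

**Assumption 5.** The agent selects a deterministic policy for each episode, and computation is not charged.

**Assumption 6.** For the lower bounds, $\mathcal G$ is hereditary and any start state may be used.

## Appendix B. Proof of Lemma 1

For a Boolean function $f$, let $\mathrm{sens}(f,z)$ be the number of bits of $z$ whose flip changes $f(z)$. Expectations over $z$ are uniform.

### B.1. Sensitivity of circuits

The following is a variant of the argument of [20,21]. It controls all gates at once, which we need because the arguments of actions are chosen after the state is seen.

**Lemma 2.** *Consider a circuit on $u\ge1$ bits with $S\ge1$ AND and OR gates of unbounded fan-in, free negations and depth $d$. Let $m=\lceil\log(2uS)\rceil$. Then*
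$$\mathbb E_z\max_{\text{gates }f}\mathrm{sens}(f,z)\le(m+1)(10m)^d.$$

**Proof.** Apply $d$ successive random restrictions, each with $\lambda=1/(10m)$. If all inputs of a gate have decision trees of depth at most $m$, the gate is a DNF or CNF of width $m$. By Fact 4, the next restriction gives it such a tree except with probability $2^{-m}$. So all gates end with such trees, except with probability $S2^{-m}\le1/u$.

The combined restriction can be generated by drawing $z$, independently placing each bit in a free set $F$ with probability $(10m)^{-d}$, and fixing the other bits as in $z$. Choose a gate of largest sensitivity using $z$ alone.

The expected number of its sensitive bits in $F$ is $(10m)^{-d}\,\mathbb E_z\max_f\mathrm{sens}(f,z)$. The number is at most $m$ when all gates have shallow trees, and at most $u$ otherwise. Its expectation is therefore at most $m+1$. □

### B.2. Sensitivity of formulas

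Fix a palette and a formula $\Phi(\bar y)$. Take $G\in\mathcal G$ and a set $U$ of $u\ge1$ vertices. Give every vertex outside $U$ a fixed colour. Give every vertex in $U$ two possible colours, between which $z\in\{0,1\}^U$ chooses. Let $f_{\bar o}(z)$ be the truth value of $\Phi(\bar o)$.

**Lemma 3.** *The quantity $\mathbb E_z\max_{\bar o}\mathrm{sens}(f_{\bar o},z)$ is at most $C\log^c(2u)$ if $\mathcal G$ is monadically dependent, and at most $C$ if $\mathcal G$ is near-covered. The constants depend only on $\Phi$, the palette and $\mathcal G$.*

**Proof.** *Monadically dependent classes.* We build one circuit of size $(2u)^{O(1)}$ that computes every $f_{\bar o}$. The construction counts types over $U$, a standard technique in model theory (compare [30]).

Put $\Phi$ in prenex form with variables $x_1,\dots,x_e$, of which the first $e_0$ are free. Define equivalence relations $\approx_i$ on $i$-tuples of vertices, for $i=e,\dots,e_0$, as follows.

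- Two $e$-tuples are equivalent if they have the same equalities and adjacencies and, in each position, hold either the same vertex of $U$ or equally coloured vertices outside $U$.
- For $i<e$, two $i$-tuples are equivalent if their extensions by one vertex meet the same classes of $\approx_{i+1}$.

Let $T_i$ be the number of classes of $\approx_i$. Then $T_e=O(u^e)$.

Let $G^*$ be $G$ with the fixed colours outside $U$ and one new colour on $U$. Each $\approx_i$ is defined in $G^*$ by a formula that does not depend on $G$ or $U$. For $i=e$ the formula is quantifier-free. For $i<e$ it is
$$\forall b\,\exists b'\,(\bar ab\approx_{i+1}\bar a'b')\ \wedge\ \forall b'\,\exists b\,(\bar ab\approx_{i+1}\bar a'b').$$
By Definition 2, the formula $\chi(\bar x;\bar y)=\exists b\,(\bar xb\approx_{i+1}\bar y)$ therefore has VC dimension at most a constant $v$.

Choose one representative of each class of $\approx_{i+1}$. The class of an $i$-tuple $\bar a$ is determined by which representatives satisfy $\chi(\bar a;\cdot)$. The Sauer–Shelah lemma gives $T_i\le(T_{i+1}+1)^v$. Hence every $T_i$ is at most $(2u)^{O(1)}$.

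On each class of $\approx_e$, the quantifier-free part of $\Phi$ is a single function of at most $e$ bits, and has a depth-two circuit of constant size. For each class of $\approx_i$ with $i<e$, add one gate whose inputs are the gates of the classes met by its extensions. It is an OR if $x_{i+1}$ is existential and an AND otherwise.

By induction, the gate for the class of $\bar o$ computes $f_{\bar o}$. The circuit has depth at most $e+2$, and Lemma 2 gives the bound.

*Near-covered classes.* By Fact 1 we may rewrite $\Phi$, enlarge the palette and assume that $G$ has bounded degree. Mark the entries of $\bar o$ with additional colours, so that $\Phi(\bar o)$ becomes a fixed sentence. Take $R$ and $m$ from Fact 2. The marks affect the neighbourhood types of at most $m'=O(1)$ vertices.

Let $g_{\tau,i}(z)$ state that at least $i$ vertices of the *unmarked* graph have type $\tau$. Then $f_{\bar o}(z)$ is determined by the $O(1)$ bits within distance $2R$ of $\bar o$ and by the values $g_{\tau,i}(z)$ for $i\le m+m'$. Thus
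$$\max_{\bar o}\mathrm{sens}(f_{\bar o},z)\le O(1)+\sum_{\tau}\sum_{i\le m+m'}\mathrm{sens}(g_{\tau,i},z).$$

When $g_{\tau,i}$ is true, the bits in $i$ neighbourhoods certify it, so it has $O(1)$ sensitive bits. Every flip that changes $g_{\tau,i}$ has a true endpoint, so its expected sensitivity is $O(1)$. The sum has $O(1)$ terms. □

### B.3. From formulas to optimal values

Replace $\theta_\ell$ by $\theta'_\ell$ one rule at a time in the step from $(s,a)$. For rule $\ell$, let $U$ be the set of $u$ objects it governs. If $u=0$, nothing changes. Otherwise condition on the next values of all other objects. Then $V^{\theta'}_{h+1}$ becomes a function $g:Q^U\to[0,H]$.

Write $\nu=\theta_\ell$, $\nu'=\theta'_\ell$ and $\eta=\mathrm{err}(\nu,\nu')$. If $\eta>1/2$, the expectation of $g$ changes by at most $H\le2H\eta$. Assume now that $\eta\le1/2$.

**Step 1: differentiation.** We use the argument behind Russo's formula [29]. For $\lambda\in[0,1]$ put $\nu_\lambda=\nu+\lambda(\nu'-\nu)$, and put $\xi=(\nu'-\nu)/\nu_\lambda$ on the common support. Under $\nu_\lambda$ the function $\xi$ has mean zero, and $|\xi|\le2\eta$. For $\omega\sim\nu_\lambda^U$,
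$$\frac{d}{d\lambda}\mathbb E\,g(\omega)=\mathbb E\Big[g(\omega)\sum_{o\in U}\xi(\omega_o)\Big].$$
By Cauchy–Schwarz, its absolute value is at most $2\eta H\sqrt u$.

Let $\omega^{(o)}$ be $\omega$ with coordinate $o$ redrawn. Since $g(\omega^{(o)})$ is independent of $\omega_o$, it may be subtracted from $g(\omega)$ in the term for $o$. So the absolute value of the derivative is also at most $2\eta I$, where
$$I=\sum_{o\in U}\mathbb E\,\big|g(\omega)-g(\omega^{(o)})\big|.$$
Let $I_n(u)$ be the supremum of $I$ over all instances with $|U|=u$ and at most $n$ objects. Then (1) and (a) hold with
$$\Lambda_n(u)=\min\{2H\sqrt u,\ 2H+2I_n(u)\}.$$

**Step 2: reduction to uniform bits.** Draw two independent copies of $\omega$, and let a uniform $z\in\{0,1\}^U$ choose between them in each coordinate. Flipping $z_o$, written $z\oplus o$, has the law of redrawing $\omega_o$.

Fix the two copies. Let $s^z$ be the resulting state and put $W(z)=V^{\theta'}_{h+1}(s^z)$. By symmetry it suffices to bound
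$$2\,\mathbb E_z\sum_{o\in U}\big(W(z)-W(z\oplus o)\big)_+.\tag{2}$$

**Step 3: fixing the future noise.** As in [31], draw the remaining randomness in advance. Take independent $\zeta_{t,o,\ell}\sim\theta'_\ell$ for $t>h$. An object $o$ governed by $\ell$ at step $t$ receives the value $\zeta_{t,o,\ell}$.

Let $\alpha(z,\zeta)$ be the action sequence taken from $s^z$ by a policy optimal for $\theta'$. Its action at step $t$ uses only noise from earlier steps. By the Bellman inequality, playing these same actions from $s^{z\oplus o}$ has expected return at most $W(z\oplus o)$.

For a fixed action sequence $\alpha$ and fixed $\zeta$, let $f_{\alpha,t,\psi}(z)$ be the truth value of the reward formula $\psi$ at step $t$ when $\alpha$ is played from $s^z$. The two runs receive the same reward at step $t$ unless one of these truth values differs. Therefore
$$\sum_{o\in U}\big(W(z)-W(z\oplus o)\big)_+\le\mathbb E_\zeta\sum_{t,\psi}\max_\alpha\,\mathrm{sens}(f_{\alpha,t,\psi},z).$$
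Bound the maximum over action names by a sum. Then (2) is at most $2HD^{H+1}$ times the largest value of
$$\mathbb E_z\max_{\text{arguments of }\alpha}\mathrm{sens}(f_{\alpha,t,\psi},z),\tag{3}$$
taken over $\zeta$, $t$, $\psi$ and the sequence of names.

**Step 4: bounding (3).** Colour each object by its value in $s^z$ and its entries of $\zeta$. This uses a finite palette. An object has value $q$ at step $t+1$ exactly when some rule $\ell$ governs it at step $t$ and $\zeta_{t,o,\ell}=q$.

Repeated substitution therefore expresses $f_{\alpha,t,\psi}$ by a first-order formula whose free variables are the arguments of $\alpha$. Only finitely many formulas arise, so Lemma 3 proves (c) and (d).

For (b), evaluate the run by a circuit. For each choice of the at most $kH$ arguments and each step, use one gate per object and value, and one gate per subformula and assignment of its variables. The circuit has size $O(HDn^{2HD})$ and depth $O(HD)$. Lemma 2 bounds (3) by $(HD\log n)^{O(HD)}$. □

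## Appendix C. Proof of Theorem 1

Generate the outcomes of each rule in advance as an independent sequence, read in order. By Hoeffding's inequality and a union bound over rules, values and stages, $\theta\in\Theta$ in every episode with probability at least $1-\delta/2$.

When $\theta,\theta'\in\Theta$, a rule in stage $j$ satisfies
$$\mathrm{err}(\theta_\ell,\theta'_\ell)\le\eta_j:=2\rho_j/p.$$
Indeed, if $2\rho_j<p$ the two supports coincide, and otherwise $\eta_j\ge1$.

**Mistakes produce information.** Let $\pi$ be any policy and $v^\pi$ its true expected return. Telescoping the Bellman equation for $\theta'$ gives
$$V_1^{\theta'}(s_1)-v^\pi\ \ge\ \mathbb E^\pi_\theta\sum_{h=1}^H(P_{\theta'}-P_\theta)V^{\theta'}_{h+1}(s_h,a_h),\tag{4}$$
with equality if $\pi$ is optimal for $\theta'$ at every state and step.

Put $\kappa=\epsilon/(2HL)$. Call an episode *informative for $\ell$* if at some step
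$$\mathrm{err}(\theta_\ell,\theta'_\ell)\,\Lambda_n\big(u_\ell(s_h,a_h)\big)>\kappa.\tag{5}$$
Call it *informative* if this holds for some rule.

If $\theta\in\Theta$, optimism gives $V_1^\theta(s_1)\le V_1^{\theta'}(s_1)$. By (1) and (4), the selected policy then loses at most $\epsilon/2+H^2\Pr(\text{informative})$. So, given the past and the task, a mistake is informative with probability at least $\beta=\epsilon/(2H^2)$.

Let $M_i$ count the mistakes among the first $i$ episodes that begin with $\theta\in\Theta$. Let $Y_i$ count the informative ones among those mistakes. Since $1-\beta(1-e^{-1})\le e^{-\beta/2}$, the process $\exp(\beta M_i/2-Y_i)$ is a nonnegative supermartingale. With probability at least $1-\delta/2$, for all $i$,
$$M_i\le\frac{4H^2}{\epsilon}\Big(Y_i+\ln\frac2\delta\Big).\tag{6}$$

**Counting informative episodes.** Assume that $\theta\in\Theta$ throughout, and fix a rule. At most one episode informative for it begins with an empty list.

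Suppose one begins in stage $j$, and let $u$ be the count in (5). By Lemma 1(a),
$$u>\frac{\kappa^2}{4H^2\eta_j^2}=\frac{2^j\kappa^2p^2}{8H^2\iota_j}.$$
The episode adds at least $u$ outcomes. Hence the number of episodes informative for the rule that begin in stage $j$ is at most
$$1+\frac{8H^2\iota_j}{\kappa^2p^2}.\tag{7}$$

There is a $j_1=O(\log(2L|Q|/(p\delta)))$ such that $\eta_j\le2^{-j/4}$ for $j\ge j_1$. In these stages, (5) also requires
$$\Lambda_n(u)>\kappa\,2^{j/4}.\tag{8}$$

*Part 1.* By Lemma 1(d), condition (8) fails beyond a stage that does not depend on $n$. Sum (7) over the remaining stages and all rules, and apply (6).

*Part 3.* By Lemma 1(b), condition (8) fails beyond a stage
$$J=j_1+O\big(HD\log(HD\log n)+\log(1/\kappa)\big).$$
Up to polynomial factors in the other parameters, $J$ is $O(\log\log n)$ and $\iota_J$ is $O(\log\log\log n)$. Again sum (7) and apply (6).

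*Part 2.* Let $F(j)=2^{j/(8c)}$, with $c$ from Lemma 1(c). Choose $j_0\ge\max\{1,j_1\}$, independent of $n$, so that the following hold for all $j\ge j_0$:

- $C\log^c(2u)>\kappa2^{j/4}$ implies $\log u\ge F(j)+1$;
- $F(j)>j$ and $F(F(j))\ge2^j$.

By (7), stages below $j_0$ contribute a constant. An informative episode in a stage $j\ge j_0$ moves the rule to a stage of at least $F(j)$. Since $u\le n$, it also forces $j<\log n$.

Every two such episodes thus raise the stage from $j$ to at least $2^j$, and each begins in a stage below $\log n$. There are at most $2\log^*n$ of them. Summing over rules and applying (6) proves the bound. □

## Appendix D. Proof of Theorem 2

### D.1. Threshold tests

The values are *Fresh*, *Heads*, *Tails*, *Marker* and *Inert*. Objects that start as *Fresh* are called coins, and no object starts as *Heads* or *Tails*.

The action *Toss* turns each *Fresh* object into *Heads* with unknown probability $b\in[1/3,2/3]$, and otherwise into *Tails*. The action *Stay* turns it into *Inert*. Other objects keep their values.

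The reward is 1 if a sentence *Win* holds. Otherwise it is $1/2$ if the action is *Stay* and some object is *Fresh*, and 0 in all other cases. *Win* will require that some object is *Heads*. With $H=2$, starting with *Stay* therefore has value $1/2$, and starting with *Toss* has value $\Pr(\mathit{Win})$.

For $y\in[1/3,2/3]$ and $0<\gamma\le1/16$, a *$(y,\gamma)$-test* is a task in which $\Pr(\mathit{Win})\le1/4$ if $b\le y-\gamma$, and $\Pr(\mathit{Win})\ge3/4$ if $b\ge y+\gamma$. In both cases the wrong first action is a mistake.

It is known that hereditary classes that are not structurally of bounded degree define all equivalence relations [32]. We need a bound on the size of the graphs involved, so we give a direct argument.

**Lemma 4.** *If $\mathcal G$ is hereditary and not near-covered, one sentence Win gives $(y,\gamma)$-tests with $2^{O(1/\gamma)}$ objects for all $y$ and $\gamma$.*

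**Proof.** Let $w=\lceil3/\gamma\rceil$, $M=\lceil y^{-w}\rceil$, $R=2^M$ and $\Delta=R+2^Rw$. Take $G\in\mathcal G$ that violates Definition 1 for this $\Delta$. A maximal set of vertices whose neighbourhoods differ pairwise in more than $\Delta$ vertices must have more than $\Delta$ members. Let $Z$ consist of $R$ of them.

Group the vertices outside $Z$ by their neighbours in $Z$, and call a group large if it has at least $w$ members. The small groups and $Z$ together contain at most $\Delta$ vertices. Hence any two vertices of $Z$ are distinguished by a large group, and there are at least $\log R=M$ large groups.

Keep $w$ vertices from each of $M$ large groups as coins. For each pair of these groups, keep one vertex of $Z$ that distinguishes them as a marker. Delete all other vertices. The graph is in $\mathcal G$ and has at most $wM+M^2=2^{O(1/\gamma)}$ vertices.

Let *Win* say that some *Heads* object differs from every *Tails* object in its adjacency to some marker. It holds exactly when some group is all *Heads*, so $\Pr(\mathit{Win})=1-(1-b^w)^M$.

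If $b\le y-\gamma$, this is at most $Mb^w\le2(1-\gamma)^w\le2e^{-3}<1/4$. If $b\ge y+\gamma$, then $Mb^w\ge(1+\gamma)^w\ge4$, so it is at least $1-e^{-4}$. □

**Lemma 5.** *If $\mathcal G$ is hereditary and not monadically dependent, one sentence Win gives $(y,\gamma)$-tests with $u=\lceil\gamma^{-2}\rceil$ coins and $2^{O(u)}$ objects for all $y$ and $\gamma$.*

**Proof.** Form a graph with $u$ coins and, for every set of $\lceil yu\rceil$ coins, a marker adjacent to exactly that set. By Fact 3, a fixed formula $\psi$ defines this graph inside some $G\in\mathcal G$ of size $2^{O(u)}$. Make all other vertices *Inert*.

Let *Win* say that some object is *Heads* and some marker is $\psi$-adjacent to no *Tails* object. It holds exactly when at least $yu$ coins are *Heads*. Hoeffding's inequality bounds each error probability by $e^{-2\gamma^2u}\le e^{-2}<1/4$. □

Both lower bounds use the following random bias. Take $\gamma_1=1/16$, numbers $\gamma_{j+1}\le\gamma_j/16$ and independent uniform signs $\sigma_1,\dots,\sigma_J$. Put
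$$b=\tfrac12+2\sum_{j\le J}\sigma_j\gamma_j,\qquad y_j=\tfrac12+2\sum_{i<j}\sigma_i\gamma_i.$$
These numbers lie in $[1/3,2/3]$, and $\sigma_j(b-y_j)\ge\gamma_j$.

*Test $j$* is the $(y_j,\gamma_j)$-test. It depends only on the earlier signs, and *Toss* is correct in it exactly when $\sigma_j=+1$. Reversing $\sigma_j$ changes $b$ by $4\gamma_j$. The Kullback–Leibler divergence between the two resulting laws of one coin is at most
$$\frac{(4\gamma_j)^2}{2/9}=72\gamma_j^2.\tag{9}$$

### D.2. Part 1

Use Lemma 4 with $\gamma_{j+1}=2^{-K/\gamma_j}$, and present each test once. If the constant $K$ is large enough, the tests before test $j$ contain at most $1/(576\gamma_j^2)$ coins in total. Each step of the recurrence is one exponentiation, so $J=\Omega(\log^*n)$ tests have at most $n$ objects.

Fix all signs except $\sigma_j$. By (9) and Pinsker's inequality, the two laws of the history before the first action of test $j$ are within total variation distance $1/4$. That action is therefore wrong with probability at least $3/8$.

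The expected number of mistakes in the $J$ tests is thus at least $3J/8$. By the assumption on the agent it is at most $B+J/4$. Hence $B\ge J/8$. □

### D.3. Part 2

Use Lemma 5 with $\gamma_j=16^{-j}$, so that test $j$ has $256^j$ coins. Then $J=\Theta(\log\log n)$ tests have at most $n$ objects. Put $K=4000$ and $\tau=\lfloor(\ln J)/(2K)\rfloor$, with $n$ large enough that $\tau\ge1$. We may take $B$ to be an integer. Suppose that $B\le\tau J/10$.

In *phase $j$* the adversary repeats test $j$ until the agent has started with *Toss* $\tau$ times or with *Stay* $B+1$ times. In the second case the phase is *abandoned*. Call the phase positive or negative according to $\sigma_j$. If the agent makes at most $B$ mistakes, it abandons no positive phase, and it abandons all but at most $J/10$ negative phases.

Let $\mathcal F_j$ be generated by the agent's random seed, the signs before $j$ and the history to the end of phase $j$. Put $\mu_j=\Pr(\sigma_j=+1\mid\mathcal F_j)$.

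**The agent is rarely very sure.** Condition on the seed and the earlier signs. Let $P_+$ and $P_-$ be the laws of the history to the end of phase $j$, given each value of $\sigma_j$. This history is a function of the first $\tau\sum_{i\le j}256^i$ coin outcomes. By (9), data processing and convexity over the later signs, $\mathrm{KL}(P_-\|P_+)\le73\tau$.

Since $1/\mu_j=1+P_-/P_+$, Jensen's inequality gives
$$\mathbb E_-\ln(1/\mu_j)=\mathrm{KL}(P_-\|P_+)+\mathbb E_-\ln(1+P_+/P_-)\le73\tau+\ln2\le74\tau.$$
By Markov's inequality, a negative phase has $\mu_j<e^{-K\tau}$ with probability at most $74/K$. The probability that there are more than $J/10$ such negative phases is therefore at most $370/K<1/10$.

With probability $1-o(1)$, at least $2J/5$ phases are negative. Also $e^{-K\tau}\ge J^{-1/2}$. So, with probability at least $3/4-1/10-o(1)$,
$$\text{no positive phase is abandoned, and}\quad\sum_{j\text{ abandoned}}\mu_j\ge\sqrt J/5.\tag{10}$$

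**Event (10) is unlikely.** Let $A_j$ indicate that phase $j$ is abandoned, and put
$$X_j=\big(1-A_j\mathbf 1[\sigma_j=+1]\big)\,e^{A_j\mu_j}.$$
The variables $A_j$ and $X_1,\dots,X_{j-1}$ are $\mathcal F_j$-measurable, and
$$\mathbb E[X_j\mid\mathcal F_j]=(1-A_j\mu_j)\,e^{A_j\mu_j}\le1.$$
Hence $\mathbb E\prod_jX_j\le1$. On event (10) the product is at least $e^{\sqrt J/5}$, so (10) has probability at most $e^{-\sqrt J/5}$.

For large $n$ this is a contradiction. Therefore $B>\tau J/10=\Omega(\log\log n\cdot\log\log\log n)$. □

### D.4. Counting predicates

Lemma 1(a) uses no property of the predicates. Using $\Lambda_n\le2H\sqrt n$ in Appendix C gives $O(\log n\cdot\log\log n)$ mistakes for arbitrary predicates.

Conversely, let *Win* say that some object is *Heads* and there are at least as many *Heads* as markers. Test $j$ then needs no edges and at most $2\cdot256^j$ objects. The argument of Appendix D.3 applies with $J=\Theta(\log n)$ and gives the matching lower bound.

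## Appendix E. Proof of Theorem 3

For part 1, let $\theta'$ be the empirical parameter, let $\bar\Lambda$ bound $\Lambda_n(u)$ for $u\le n$, and put $\kappa=\epsilon/(2HL)$. By Hoeffding's inequality,
$$N\ge\frac{\bar\Lambda^2}{2\kappa^2p^2}\ln\frac{2L|Q|}{\delta}$$
ensures, with probability at least $1-\delta$, that $\mathrm{err}(\theta_\ell,\theta'_\ell)\le\kappa/\bar\Lambda$ for every rule.

On this event, (1) bounds the absolute value of the sum in (4) by $\epsilon/2$ in every task. Applying (4) to a truly optimal policy gives $V_1^{\theta'}(s_1)\ge V_1^\theta(s_1)-\epsilon/2$. Applying it with equality to the planned policy $\pi$ gives $v^\pi\ge V_1^{\theta'}(s_1)-\epsilon/2$. So $\pi$ is $\epsilon$-optimal. Lemma 1(b) and (d) give the stated values of $N$.

For part 2, Lemma 4 supplies a $(1/2,\gamma)$-test with at most $n$ objects and $\gamma=O(1/\log n)$. Take $b=1/2\pm2\gamma$. If $N\le1/(576\gamma^2)$, then (9) and Pinsker's inequality put the two laws of the data within total variation distance $1/4$. For one of the two biases, the first action is wrong with probability at least $3/8$. Hence $N=\Omega(\log^2n)$ is necessary. □
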